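\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\tp}{\tilde p}
\newcommand{\tv}{\tilde v}
\newcommand{\tg}{\tilde g}
\newcommand{\bH}{\bar H}
\newcommand{\dec}{\exp(-\lambda(t-t_0))}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Almost global bearing-only formation control with a uniform
exponential rate under persistence of excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
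This paper studies the tracking, from large initial errors, of a
\textit{Bearing Persistently Exciting} (BPE) formation in $\R^d$ $(d\ge2)$.
The sensing graph is undirected, bearings are measured exactly in a common
frame, inputs are unconstrained, and the desired distances between neighbors
are bounded above and away from zero. Distributed dynamic control laws without
communication are given for single and double integrators. With gains tuned to
the desired formation, the position error modulo translations obeys an
exponential estimate whose rate and overshoot constant are the same for all
initial conditions. The estimate holds as long as no two neighbors collide, and
we prove that no collision occurs from almost every initial state of the agents
and their controllers. For double integrators, neither velocities nor bearing
rates need to be measured. We also show that, for Lipschitz control laws, the
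BPE condition is necessary and the exceptional set of initial states cannot be
empty. These results extend the local stabilization theorems of Tang, Cunha,
Hamel and Silvestre to almost all initial states.
\end{abstract}

\section{INTRODUCTION}

A bearing can be obtained from a single camera, which makes bearings an
attractive measurement for formation control. When the desired bearings are
constant, the relevant structural property is bearing rigidity, and bearing
feedback recovers the desired formation up to translation and scale
\citep{zz16}. Two leaders suffice to fix the scale \citep{zld19}. Bearing
feedback faces two difficulties far from the target. A bearing is undefined when
two agents meet, and it is bounded, so it does not reveal how large the error is.

Motion of the desired formation can take the place of rigidity. \citet{tchs21}
developed this idea for undirected graphs through the notion of a
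\textit{Bearing Persistently Exciting} (BPE) formation. Their Theorem 3 gives
uniform exponential (UE) stabilization of shape and scale for single
integrators, provided the initial error is less than half of the shortest
desired edge. Their Theorem 4 treats double integrators that measure their own
velocities, on a smaller ball of initial errors. They leave collision avoidance
as future work. The observer-based schemes of \citet{tl23} and \citet{tfjmh24}
track time-varying bearing formations, in the second case without velocity
measurements. In both, estimates are exchanged over a network and at least one
agent knows its global position. For directed acyclic graphs, \citet{btbh26}
prescribe the convergence rate by means of a Riccati gain. They assume that no
collision occurs, and their second-order law uses relative velocities. For rigid
planar formations with constant bearings, \citet{slf26} obtain global practical
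tracking from bearings, bearing rates and velocities. They also assume the
absence of collisions, and observe that global claims in this field are
customarily made under that assumption.

This paper removes the restriction on the size of the initial error from the
theorems of \citet{tchs21}, without communication, leaders, or an assumption
that collisions do not occur. For any BPE desired formation on an undirected
graph whose edge lengths are bounded above and away from zero, and with suitably
tuned gains, we obtain the following.
\begin{enumerate}
\item For single and double integrators, the position error modulo translations
is at most $C\dec$ times the size of the initial error, for as long as the
bearings are defined. The constants $C,\lambda>0$ do not depend on the initial
condition (Theorems \ref{th:single}--\ref{th:free}).
\item From almost every initial state of the agents and their controllers, no
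two agents ever collide. After a random initial maneuver this holds with
probability one from every initial state with distinct positions (Corollary
\ref{cor:random}).
\item For double integrators these conclusions are reached with bearings as the
only measurement (Theorem \ref{th:free}).
\end{enumerate}
New control laws are needed for this. The single-integrator law of
\citet{tchs21} admits no estimate of the first kind, and it can produce
collisions from an open set of initial conditions (Proposition
\ref{pr:example}). Their double-integrator law does converge almost globally,
under a weaker gain condition than theirs, with a rate that we bound on bounded
sets (Theorem \ref{th:old}).

Several ingredients are borrowed. The bearing error $g_{ij}-g_{ij}^*$ is the
feedback signal of \citet{zld19}. Replacing a velocity measurement by a filter
is classical \citep{bn93}. Our edge gains are in the spirit of funnel control
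\citep{irs02}; adaptive gains and funnels are applied to bearings by
\citet{tntp26} and \citet{slf26}. The passage from dissipation over a time
window to exponential decay follows \citet{lp02}. The volume argument for
collisions goes back to \citet{saari71} and \citet{aiz78}. The main new step is
an observability inequality that holds with one constant for errors of every
size (Lemma \ref{le:obs}).

Section \ref{s:pre} fixes the notation. Section \ref{s:bpe} introduces the
feedback and proves the estimates shared by the new laws. Sections
\ref{s:single} and \ref{s:double} treat single and double integrators. Section
\ref{s:sharp} examines the sharpness of the results, and Section \ref{s:conc}
concludes. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{s:pre}

The Euclidean norm is $\|\cdot\|$. For a unit vector $b\in\R^d$, $d\ge2$, we put
$\pi_b=I_d-bb^\top$. When a time interval $I$ has been fixed,
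$\|\phi\|_I=(\int_I\|\phi\|^2)^{1/2}$. A symbol without its agent or edge index
denotes the stacked vector.

\subsection{Graph theory}

Let $\G=(\mathcal V,\mathcal E)$ be an undirected graph with $n\ge2$ vertices and
$m\ge1$ edges, and let $\mathcal N_i$ be the set of neighbors of $i$. We write
$k\ni i$ if edge $k$ is incident to $i$. Fix an orientation, let $H$ be the
$m\times n$ incidence matrix, and set
\[
\bH=H\otimes I_d,\qquad L=\bH^\top\bH,\qquad U=\mathbf 1_n\otimes I_d,\qquad
P=I_{dn}-\tfrac1nUU^\top .
\]
The projection $P$ removes translations, and $\bH P=\bH$. Let $\lambda_-$ and
$\lambda_+\le n$ be the smallest positive and the largest eigenvalue of $L$. If
$\G$ is connected, then $\lambda_-P\le L\le\lambda_+P$.

\subsection{Formation control}

Agent $i$ has position $p_i\in\R^d$ and velocity $v_i$. It measures the bearings
$g_{ij}=p_{ij}/\|p_{ij}\|$, $j\in\mathcal N_i$, in a common frame, where
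$p_{ij}=p_j-p_i$. If edge $k$ is oriented from $i$ to $j$, we write
$\bar p_k=p_{ij}$ and $g_k=g_{ij}$. The bearing Laplacian is
$L_B(p)=\bH^\top\Pi\bH$ with $\Pi=\diag(\pi_{g_k})$. A star marks the
corresponding quantities for the desired configuration $p^*(t)$, with
$v^*=\dot p^*$ and $u^*=\ddot p^*$. The errors are
\[
\tp=p-p^*,\qquad \tv=v-v^*,\qquad e=\bH\tp,\qquad \tg_k=g_k-g_k^* .
\]
A \textit{solution} of a closed-loop system is a maximal solution, starting at
some $t_0\ge0$, in the open set where neighbors have distinct positions. It is
\textit{collision-free} if it exists for all $t\ge t_0$ and $p_i(t)\ne p_j(t)$
for all such $t$ and all $i\ne j$, whether or not $i$ and $j$ are neighbors.

The identities in the next lemma are standard; compare \citet{zld19} and
\citet{tchs21}.

\begin{lemma}\label{le:geo}
If $\bar p_k$ and $\bar p_k^*$ are nonzero, then
\begin{gather}
e_k^\top\tg_k=\tfrac12(\|\bar p_k\|+\|\bar p_k^*\|)\|\tg_k\|^2
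\ge\tfrac12\max\{\|\bar p_k^*\|,\|e_k\|\}\|\tg_k\|^2,\label{geo1}\\
\|\pi_{g_k^*}e_k\|=\frac{\|\bar p_k\|}{\|\bar p_k^*\|}\|\pi_{g_k}e_k\|
\le\|\bar p_k\|\,\|\tg_k\|.\label{geo2}
\end{gather}
If also $\|e_k\|\le\|\bar p_k^*\|/2$, then
$\|\tg_k\|\le4\|\pi_{g_k^*}e_k\|/\|\bar p_k^*\|$.
\end{lemma}

\begin{proof}
Put $c=g_k^\top g_k^*$. Then $\|\tg_k\|^2=2(1-c)$ and
$e_k^\top\tg_k=(\|\bar p_k\|+\|\bar p_k^*\|)(1-c)$, which gives \eqref{geo1}.
Moreover $\|\pi_{g_k^*}e_k\|^2=\|\bar p_k\|^2(1-c^2)$,
$\|\pi_{g_k}e_k\|^2=\|\bar p_k^*\|^2(1-c^2)$ and $1-c^2\le2(1-c)$, which gives
\eqref{geo2}. In the last case $\|\bar p_k\|\ge\|\bar p_k^*\|/2$ and $c>0$, so
that $\|\tg_k\|^2\le2(1-c^2)$.
\end{proof}

\section{Bearing persistence of excitation far from the desired formation}
\label{s:bpe}

We first recall the BPE condition and define the feedback (Subsection
\ref{ss:feedback}). We then prove an observability inequality and deduce
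exponential decay for an error system to which each of the new laws will be
reduced (Subsection \ref{ss:obs}).

\subsection{BPE formations and adaptive edge gains}\label{ss:feedback}

\begin{definition}[\citealp{tchs21}]
The formation $\G(p^*(t))$ is BPE if $\G$ is connected and there are $T,\mu>0$
such that
\begin{equation}\label{bpe}
\frac1T\int_t^{t+T}L_B(p^*(\tau))\,d\tau\ge\mu L\qquad\text{for all }t\ge0 .
\end{equation}
\end{definition}

Since $L_B\le L$, one has $\mu\le1$. The condition requires neither rigidity nor
excitation of every edge.

\begin{assumption}\label{as}
The desired formation is BPE with constants $T,\mu$. There are $r,\bar r>0$ with
$r\le\|\bar p_k^*(t)\|\le\bar r$ for all $k$ and $t$. The function $p^*$ is $C^1$
for single integrators and $C^2$ for double integrators.
\end{assumption}

The bounds $r$ and $\bar r$ are also used by \citet{tchs21}, where they enter
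the radius of the initial ball and the decay rate. Choose gains such that
\begin{equation}\label{gains}
k_p>0,\qquad 0<\theta\le\frac{\sqrt\mu}{5},\qquad k_d\ge\frac{64k_p}{r\theta^2}.
\end{equation}
For each neighbor $j$, agent $i$ forms $\tg_{ij}=g_{ij}-g_{ij}^*$ and updates a
scalar by
\begin{equation}\label{s}
T\dot s_{ij}=s_{ij}^2\psi_{ij}-(s_{ij}-1),\qquad
\psi_{ij}=\big(\max\{0,\|\tg_{ij}\|/\theta-1\}\big)^2 .
\end{equation}
We always take $s_{ij}(t_0)=s_{ji}(t_0)\ge1$. These values can be assigned
off-line, together with the reference. Since $\psi_{ij}=\psi_{ji}$, the two
copies remain equal without communication, and we regard them as one state
$s_k$ of the edge. Agent $i$ then computes
\begin{equation}\label{F}
w_{ij}=k_p(1+s_{ij}^2\psi_{ij}),\qquad
F_i=-\sum_{j\in\mathcal N_i}w_{ij}\tg_{ij},\qquad
a_i=k_d\sum_{j\in\mathcal N_i}s_{ij}^2 .
\end{equation}
By \eqref{s}, it can also compute $\dot a_i$ without differentiating a
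measurement. With $f_k=w_k\tg_k$ one has $F=\bH^\top f$, so $PF=F$. Put
$A=\diag(a_iI_d)$.

Each of our control laws leads to the error system formed by \eqref{s} and
\begin{equation}\label{sys}
\dot\tp=\omega-A\xi,\qquad \dot\xi=-A\xi+F,\qquad \dot\omega=-\kappa F ,
\end{equation}
where $\xi,\omega\in\R^{dn}$, and either $\kappa>0$, or $\kappa=0$ and
$\omega\equiv0$. Let $x=P(\tp-\xi)$. Let $y=P\omega/\kappa-x$ if $\kappa>0$, and
$y=0$ if $\kappa=0$. In both cases
\begin{equation}\label{xy}
P\omega=\kappa(x+y),\qquad \dot x=P\omega-F,\qquad \dot y=-P\omega,\qquad
e=\bH(x+\xi).
\end{equation}
The storage function $V$ and the dissipation $D$ are defined by
\[
V=\tfrac12(\|x\|^2+\|y\|^2+\|\xi\|^2),\qquad
E=\sum_{k=1}^me_k^\top f_k,\qquad D=E+\xi^\top A\xi .
\]
By \eqref{geo1},
\begin{equation}\label{ef}
e_k^\top f_k\ge\tfrac12\max\{r,\|e_k\|\}\,w_k\|\tg_k\|^2\ge0 .
\end{equation}
For the rest of this section, Assumption \ref{as} and \eqref{gains} are in force.
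A \textit{window} is an interval $I=[t,t+T]$ contained in the interval of
existence of the solution under consideration.

\begin{lemma}\label{le:basic}
Along any solution of \eqref{s}, \eqref{sys}, the following hold:
\begin{enumerate}
\item $s_k\ge1$ and $a_i\ge k_d$, and $\|\tg_k\|_I\le\frac12\sqrt{\mu T}$ for
every edge $k$ and window $I$;
\item $\sum_i\|\xi_i\|\sum_{k\ni i}\|f_k\|\le D/4$;
\item $-x^\top F\le D/4$ and $\dot V\le\kappa\|x\|^2-\kappa\|y\|^2-D/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Item 1.} The inequality $T\dot s_k\ge-(s_k-1)$ gives $s_k\ge1$. Every
vertex has a neighbor, so $a_i\ge k_d$. Next,
\[
T\frac{d}{dt}\frac1{s_k}=-\psi_k+\frac{s_k-1}{s_k^2}\le-\psi_k+\frac14 .
\]
As $0<1/s_k\le1$, it follows that $\int_I\psi_k\le5T/4$. Since
$\|\tg_k\|\le\theta(1+\sqrt{\psi_k})$, we get
$\|\tg_k\|_I\le(1+\sqrt5/2)\theta\sqrt T\le\frac12\sqrt{\mu T}$.

\textit{Item 2.} From $\|\tg_k\|\le2$ and $\theta\le1$ we have
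$1+\psi_k\le4/\theta^2$, so $w_k\le4k_ps_k^2/\theta^2$. By \eqref{gains},
$\sum_{k\ni i}w_k\le ra_i/16$. Put $\phi_i=\sum_{k\ni i}\|f_k\|$. The
Cauchy--Schwarz inequality and \eqref{ef} give
\[
\sum_i\frac{\phi_i^2}{a_i}\le\frac r{16}\sum_i\sum_{k\ni i}w_k\|\tg_k\|^2
=\frac r8\sum_kw_k\|\tg_k\|^2\le\frac E4 .
\]
It remains to sum $\|\xi_i\|\phi_i\le a_i\|\xi_i\|^2/4+\phi_i^2/a_i$ over $i$.

\textit{Item 3.} Item 2 gives $|\xi^\top F|\le D/4$. By \eqref{xy},
$x^\top F=E-\xi^\top F$, and hence
$\dot V=\kappa\|x\|^2-\kappa\|y\|^2-D+2\xi^\top F$. Both claims follow.
\end{proof}

\subsection{Observability and exponential decay}\label{ss:obs}

Item 1 of Lemma \ref{le:basic} says that the bearings follow their references in
mean square, however large the position error is. By \eqref{bpe}, a large error
cannot then stay nearly constant over a window. The proof of the next lemma
shows that changing an error of size $R$ by a fixed fraction through the
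feedback costs a dissipation of order $R^2$, whatever the values of the $s_k$.

\begin{lemma}\label{le:obs}
There is $C_1\ge1$, depending only on $\G,T,\mu,r,\bar r,k_p,k_d,\theta$ and not
on $\kappa$, such that every solution of \eqref{s}, \eqref{sys} satisfies, on
every window $I$,
\[
\max_I\|x\|\le C_1J,\qquad J:=\Big(\int_ID\Big)^{1/2}+\int_I\|P\omega\| .
\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on the listed data. Let $I=[t,t+T]$,
$x^0=x(t)$ and $R=\|x^0\|$. From \eqref{ef}, $w_k\ge k_p$ and $a_i\ge k_d$,
\begin{equation}\label{small}
\|\tg\|_I\le\sqrt{2/(k_pr)}\,J,\qquad \|\xi\|_I\le J/\sqrt{k_d}.
\end{equation}
Steps 1 and 2 prove that $R\le C_0J$ for a constant $C_0$. In these steps we may
assume $R>0$.

\textit{Step 1: if $J/R$ is small, then $x$ moves little.} Let
$\epsilon=\frac1{24}\sqrt{\mu\lambda_-/\lambda_+}$. Lemma \ref{le:snap} in the
Appendix, with $\ell_0=\epsilon R$, provides
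$\ell\in[(10n^2)^{-m}\epsilon R,\epsilon R]$ and a fixed vector $\hat x$ with
$\|\hat x-x^0\|\le\ell/2$. In particular $\|\hat x\|\le2R$. Consider a time at
which $\|x-\hat x\|\le\ell$. By that lemma and \eqref{xy}, each edge $k=\{i,j\}$
satisfies
\begin{equation}\label{hat}
\|(\bH\hat x)_k\|\le2\|(\bH x)_k\|\le2(\|e_k\|+\|\xi_i\|+\|\xi_j\|).
\end{equation}
We split the sum $\hat x^\top F=\sum_k(\bH\hat x)_k^\top f_k$ in two. If
$\|\tg_k\|\le\theta$, then $f_k=k_p\tg_k$, so these edges contribute at most
$2k_p\sqrt{\lambda_+}R\|\tg\|$. If $\|\tg_k\|>\theta$, then \eqref{ef} gives
$\|e_k\|\|f_k\|\le(2/\theta)e_k^\top f_k$. By \eqref{hat} and Item 2 of Lemma
\ref{le:basic}, these edges contribute at most $4E/\theta+D/2$. Using also Item 3
and $\ell\le R$, we find
\begin{align*}
\frac{d}{d\tau}\tfrac12\|x-\hat x\|^2
&=(x-\hat x)^\top P\omega-x^\top F+\hat x^\top F\\
&\le R\|P\omega\|+(1+4/\theta)D+2k_p\sqrt{\lambda_+}R\|\tg\| .
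\end{align*}
Integrate from $t$ and use \eqref{small}. There is a constant $C_2$ such that
\begin{equation}\label{exit}
\|x(\tau)-\hat x\|^2\le\ell^2/4+C_2(RJ+J^2)
\end{equation}
for $\tau\in I$, up to the first time at which $\|x-\hat x\|=\ell$. Fix
$\eta\in(0,1]$ with $4C_2\eta\le\epsilon^2(10n^2)^{-2m}$. If $J\ge\eta R$, then
$R\le J/\eta$, as required. Otherwise the right-hand side of \eqref{exit} is at
most $3\ell^2/4$. The value $\ell$ is then never reached, and
\begin{equation}\label{move}
\|x(\tau)-x^0\|\le2\epsilon R\qquad\text{for all }\tau\in I .
\end{equation}

\textit{Step 2: use of the BPE condition.} Suppose that \eqref{move} holds. Put
$z=\bH x^0$ and $\Delta=e-z=\bH(x-x^0+\xi)$. We have
$\|\bar p_k\|\le\bar r+\|z_k\|+\|\Delta_k\|$ and $\|\tg_k\|\le2$, so \eqref{geo2}
yields
\[
\|\pi_{g_k^*}z_k\|\le\|\Delta_k\|+\|\bar p_k\|\|\tg_k\|
\le3\|\Delta_k\|+\bar r\|\tg_k\|+\|z_k\|\|\tg_k\| .
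\]
Take norms in $L^2(I;\R^m)$. Since $z$ is constant, \eqref{bpe} bounds the
left-hand side from below, and Item 1 of Lemma \ref{le:basic} bounds the last
term from above:
\[
\sqrt{\mu T}\,\|z\|\le3\|\Delta\|_I+\bar r\|\tg\|_I+\tfrac12\sqrt{\mu T}\,\|z\| .
\]
Here $\|z\|\ge\sqrt{\lambda_-}R$, because $Px^0=x^0$. By \eqref{move} and the
choice of $\epsilon$,
$3\|\Delta\|_I\le\frac14\sqrt{\mu T\lambda_-}R+3\sqrt{\lambda_+}\|\xi\|_I$.
Therefore
\[
\tfrac14\sqrt{\mu T\lambda_-}\,R\le3\sqrt{\lambda_+}\|\xi\|_I+\bar r\|\tg\|_I .
\]
With \eqref{small}, this completes the proof that $R\le C_0J$.

\textit{Step 3: the maximum over the window.} Let $M=\max_I\|x\|$. Since
$\frac{d}{d\tau}\|x\|^2\le2\|x\|\|P\omega\|+D/2$, we have
$M^2\le R^2+2MJ+J^2/2$. Hence $M\le R+3J$, and $C_1=C_0+3$ has the required
property.
\end{proof}

Define
\begin{equation}\label{kappa}
\kappa^*=\frac1{64\,TC_1^2}.
\end{equation}
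In Proposition \ref{pr:core} and Theorems \ref{th:single}--\ref{th:free}, $C$ and
$\lambda$ denote positive constants, and $\beta$ denotes a polynomial with
nonnegative coefficients and $\beta(0)=0$. They depend only on $\kappa$ and on
the data listed in Lemma \ref{le:obs}. In particular, \emph{they do not depend
on $t_0$ or on the initial state}.

\begin{proposition}\label{pr:core}
Let $0\le\kappa\le\kappa^*$. There are $C,\lambda,\beta$ such that every solution
of \eqref{s}, \eqref{sys} satisfies, on its interval of existence and with
$\tv=\dot\tp$,
\begin{gather}
V(t)\le CV(t_0)\exp(-2\lambda(t-t_0)),\label{V}\\
\|s-\mathbf 1_m\|+\|A\xi\|+\|P\tv\|+\|\dot\tv\|
\le\beta\big(\sqrt{V(t_0)}+\|s(t_0)-\mathbf 1_m\|\big)\dec.\label{rest}
\end{gather}
Solutions that start in a bounded set are uniformly bounded on bounded time
intervals. A solution can cease to exist only through a collision of two
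neighbors.
\end{proposition}

\begin{proof}
Let $I=[t,t+T]$ be a window, $M=\max_I\|x\|$ and $\mathcal D=\int_ID$. By
\eqref{xy}, $\int_I\|P\omega\|\le\kappa TM+\kappa\sqrt T\|y\|_I$. Since
$C_1\kappa T\le1/2$, Lemma \ref{le:obs} gives
$M\le2C_1(\sqrt{\mathcal D}+\kappa\sqrt T\|y\|_I)$. Using $\|x\|_I^2\le TM^2$ and
$\kappa T\le1$, we obtain
\[
8\kappa^*\|x\|_I^2\le\mathcal D+\kappa\|y\|_I^2 .
\]
Together with Item 3 of Lemma \ref{le:basic}, this gives
\[
V(t+T)-V(t)\le-\kappa^*\|x\|_I^2-\tfrac34\kappa\|y\|_I^2-\tfrac14\mathcal D
\le-c\int_IV .
\]
Here $c=\min\{\kappa,k_d/2\}$ if $\kappa>0$. If $\kappa=0$, then $y=0$ and we
take $c=\min\{\kappa^*,k_d/2\}$. Because $\dot V\le2\kappa V$ and
$\kappa T\le1/64$, the function $V$ grows by at most a factor $2$ over any
interval of length at most $T$. Hence $\int_IV\ge TV(t+T)/2$ and
$V(t+T)\le V(t)/(1+cT/2)$. Iterating over consecutive windows, with a factor $2$
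for the last incomplete one, proves \eqref{V}. We may assume $\lambda\le1/T$.

We turn to the gains. If $\psi_k\ne0$, then $\|\tg_k\|>\theta$. So \eqref{ef}
gives $s_k^2\psi_k\le hD/2$ with $h=4/(k_pr\theta^2)$. The function
$W=T(s_k-1)+hV\ge0$ therefore satisfies
\[
\dot W\le-(s_k-1)+2h\kappa V\le-\lambda W+h(2\kappa+1/T)V .
\]
By \eqref{V}, there is a constant $C'$ such that
$0\le s_k(t)-1\le(s_k(t_0)-1+C'V(t_0))\dec$. The quantities $w_k$, $a_i$ and
$|\dot a_i|$ are bounded by polynomials in $s$, and \eqref{geo1} gives
$\|\tg_k\|\le2\|e_k\|/r$. The vectors $\xi$, $e$ and $P\omega$ are bounded by
constant multiples of $\sqrt V$. Now \eqref{rest} follows from
\[
P\tv=P\omega-PA\xi,\qquad \dot\tv=(A^2-\dot A)\xi-(A+\kappa I_{dn})F .
\]

Finally, $U^\top F=0$, so $U^\top\omega$ is constant and
$\frac{d}{dt}U^\top(\tp-\xi)=U^\top\omega$. This controls the remaining
components of the state and proves the boundedness claim. If a solution exists
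only up to a finite time, its derivative is bounded and the state has a limit at
that time. The solution could be continued unless two neighbors coincide in the
limit.
\end{proof}

\section{Almost global bearing-only control for single-integrator dynamics in
$\R^d$}\label{s:single}

Let $\dot p_i=v_i$, with $v_i$ as the input. With $a_i$ and $F_i$ given by
\eqref{s}--\eqref{F}, agent $i$ applies
\begin{equation}\label{law1}
v_i=v_i^*-a_i\xi_i,\qquad \dot\xi_i=-a_i\xi_i+F_i .
\end{equation}
The only signals it needs are $v_i^*$ and the measured and desired bearings to
its neighbors.

\begin{theorem}\label{th:single}
Under Assumption \ref{as}, apply \eqref{law1} with gains satisfying
\eqref{gains}. There are $C,\lambda,\beta$ such that the following hold for every
$t_0\ge0$.
\begin{enumerate}
\item Along every solution, $q_0=\frac1nU^\top(\tp-\xi)$ is constant. With
$N=\|P\tp(t_0)\|+\|\xi(t_0)\|$,
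\begin{gather*}
\|\tp(t)-Uq_0\|+\|\xi(t)\|\le CN\dec,\\
\|\tv(t)\|+\|s(t)-\mathbf 1_m\|\le\beta(N+\|s(t_0)-\mathbf 1_m\|)\dec .
\end{gather*}
The solution exists for all $t\ge t_0$ unless two neighbors collide.
\item For Lebesgue almost every initial state
$(p,\xi,s)\in\R^{dn}\times\R^{dn}\times[1,\infty)^m$, the solution is
collision-free.
\item If $\xi(t_0)=0$ and $\|P\tp(t_0)\|<r/2$, then neighbors never collide.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Item 1.} The closed loop is \eqref{s}, \eqref{sys} with $\kappa=0$ and
$\omega\equiv0$. Thus $n\dot q_0=-U^\top F=0$ and $\tp-Uq_0=x+\xi$. Since
$V(t_0)\le N^2$ and $\tv=-A\xi$, the claims follow from Proposition
\ref{pr:core}.

\textit{Item 2.} Put $\chi=(\xi,s)$. The velocity $\dot p=v^*-A\xi$ depends only
on $(t,\chi)$. The derivative $\dot\chi$ depends on $p$ only through $g$, and it
is $C^1$ in $(\chi,g)$. By Proposition \ref{pr:core}, Lemma \ref{le:null} in the
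Appendix applies with $\mathcal X=\R^{dn}\times[1,\infty)^m$.

\textit{Item 3.} As $\kappa=0$, the function $V$ is nonincreasing. Hence
$\|e_k\|\le\sqrt2\|x+\xi\|\le2\sqrt{2V(t_0)}=2\|P\tp(t_0)\|<r$. So
$\|\bar p_k\|\ge r-2\|P\tp(t_0)\|>0$ at all times.
\end{proof}

\begin{remark}
By Item 3, the set of initial configurations covered by Theorem 3 of
\citet{tchs21} is retained without exceptions, and the limiting translation is
the same. Item 2 refers to the joint state of agents and controllers. By Fubini's
theorem, almost every initialization $(\xi,s)$ of the controllers makes almost
every initial configuration collision-free. Controller states are handled in a
similar way by \citet{zwg26}.
\end{remark}

\section{Almost global bearing control for double-integrator dynamics in $\R^d$}
\label{s:double}

Now let $\dot p_i=v_i$ and $\dot v_i=u_i$, with $u_i$ as the input. Suppose
first, as in \citet{tchs21}, that each agent measures its own velocity. No filter
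is then needed, and agent $i$ applies
\begin{equation}\label{law2}
u_i=u_i^*-\Big(a_i-\frac{\dot a_i}{a_i}\Big)\tv_i-a_iF_i .
\end{equation}

\begin{theorem}\label{th:double}
Under Assumption \ref{as}, apply \eqref{law2} with gains satisfying
\eqref{gains}. There are $C,\lambda,\beta$ such that the following hold for every
$t_0\ge0$.
\begin{enumerate}
\item Along every solution, $q_0=\frac1nU^\top(\tp+A^{-1}\tv)$ is constant. With
$N=\|P\tp(t_0)\|+\|\tv(t_0)\|$,
\begin{gather*}
\|\tp(t)-Uq_0\|\le CN\dec,\\
\|\tv\|+\|u-u^*\|+\|s-\mathbf 1_m\|\le\beta(N+\|s(t_0)-\mathbf 1_m\|)\dec .
\end{gather*}
The solution exists for all $t\ge t_0$ unless two neighbors collide.
\item For almost every initial state $(p,v,s)\in\R^{2dn}\times[1,\infty)^m$, the
solution is collision-free.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\xi_i=-\tv_i/a_i$. Then $\dot\tp=-A\xi$, and \eqref{law2} gives
\[
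\dot\xi_i=-\frac{u_i-u_i^*}{a_i}+\frac{\dot a_i}{a_i^2}\tv_i=\tv_i+F_i
=-a_i\xi_i+F_i .
\]
This is \eqref{sys} with $\kappa=0$ and $\omega\equiv0$. We have
$\|\xi(t_0)\|\le\|\tv(t_0)\|/k_d$ and $\tp-Uq_0=x+\xi$, so Item 1 follows from
Proposition \ref{pr:core}. Item 2 follows from that proposition and Lemma
\ref{le:null}, with $\chi=(v,s)$.
\end{proof}

Suppose next that bearings are the only measurement. Agent $i$ applies
\begin{equation}\label{law3}
u_i=u_i^*+(a_i^2-\dot a_i)\xi_i-(a_i+\kappa)F_i,\qquad
\dot\xi_i=-a_i\xi_i+F_i .
\end{equation}

\begin{theorem}\label{th:free}
Under Assumption \ref{as}, apply \eqref{law3} with gains satisfying
\eqref{gains} and with $0<\kappa\le\kappa^*$, where $\kappa^*$ is given by
\eqref{kappa}. There are $C,\lambda,\beta$ such that the following hold for every
$t_0\ge0$.
\begin{enumerate}
\item With $N=\|P\tp(t_0)\|+\|P\tv(t_0)\|+\|A(t_0)\xi(t_0)\|$, every solution
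satisfies
\begin{gather*}
\|P\tp(t)\|+\|\xi(t)\|\le CN\dec,\\
\|P\tv\|+\|u-u^*\|+\|s-\mathbf 1_m\|\le\beta(N+\|s(t_0)-\mathbf 1_m\|)\dec .
\end{gather*}
The solution exists for all $t\ge t_0$ unless two neighbors collide.
\item For almost every initial state
$(p,v,\xi,s)\in\R^{3dn}\times[1,\infty)^m$, the solution is collision-free.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\omega_i=\tv_i+a_i\xi_i$. This variable is used only in the analysis.
Then $\dot\tp=\omega-A\xi$, and \eqref{law3} gives
\[
\dot\omega_i=u_i-u_i^*+\dot a_i\xi_i+a_i(-a_i\xi_i+F_i)=-\kappa F_i .
\]
The closed loop is therefore \eqref{s}, \eqref{sys}. At time $t_0$ we have
$\|\xi\|\le N/k_d$ and $\|P\omega\|\le N$, so $\sqrt{V(t_0)}$ is at most a
constant multiple of $N$. Since $P\tp=x+P\xi$, Item 1 follows from Proposition
\ref{pr:core}. Item 2 follows from that proposition and Lemma \ref{le:null}, with
$\chi=(v,\xi,s)$.
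\end{proof}

\begin{remark}
Along a collision-free solution of \eqref{law3}, all $\tv_i$ tend to the common
constant $\frac1nU^\top\omega(t_0)$. No law that uses only bearings can remove
such a drift, because adding one constant velocity to all agents changes no
bearing.
\end{remark}

The exceptional initial states can be avoided by randomization. On
$[t_0,t_0+1]$, let single integrators apply $v_i=v_i^*+\alpha_i$ and let double
integrators apply $u_i=u_i^*+\alpha_i+(t-t_0)\alpha_i'$. Switch on the feedback
at time $t_0+1$. The vectors $\alpha_i,\alpha_i'\in\R^d$ and the initial
controller states are drawn independently from distributions with densities,
whose supports may be arbitrarily small.

\begin{corollary}\label{cor:random}
In the setting of any of Theorems \ref{th:single}--\ref{th:free}, start from any
state of the agents with pairwise distinct positions. With probability one, the
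procedure above produces no collision, and the estimates of the theorem hold for
all $t\ge t_0+1$, with initial time $t_0+1$.
\end{corollary}

\begin{proof}
Condition on $\alpha'$. A collision of $i$ and $j$ at time $t_0+\tau$,
$0<\tau\le1$, forces $\alpha_i-\alpha_j$ to equal a given $C^1$ function of
$\tau$. The image of that function is a null set, since $d\ge2$. The state of the
agents at time $t_0+1$ is an invertible affine function of $\alpha$, or of
$(\alpha,\alpha')$ for double integrators. So the joint state of agents and
controllers has a density, and almost surely lies outside the exceptional set of
Item 2.
\end{proof}

The same change of variables applies to the fixed-gain law of \citet{tchs21},
\begin{equation}\label{old2}
u_i=u_i^*-k_1\sum_{j\in\mathcal N_i}\pi_{g_{ij}}p_{ij}^*-k_2\tv_i,
\qquad k_1,k_2>0 .
\end{equation}
Their gain condition $k_2>k_1n(n-1)/4+1$ implies
$k_2^2>k_1n(n-1)\ge k_1\lambda_+$.

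\begin{theorem}\label{th:old}
Under Assumption \ref{as}, apply \eqref{old2} with $k_2^2>k_1\lambda_+$. For
almost every initial state $(p,v)\in\R^{2dn}$, the solution is collision-free and
$(\tp-Uq_0,\tv)$ tends to zero exponentially, where
$q_0=\frac1nU^\top(\tp+\tv/k_2)$ is constant. The rate can be chosen uniformly
over $t_0$ and over any bounded set of initial errors.
\end{theorem}

\begin{proof}
The closed loop is $\dot\tv=-k_1L_B(p)\tp-k_2\tv$. In this proof only, put
\begin{gather*}
\xi=-\tv/k_2,\qquad x=P(\tp-\xi),\qquad F=(k_1/k_2)L_B(p)\tp,\\
V=\tfrac12(\|x\|^2+\|\xi\|^2),\qquad E=(k_1/k_2)\|\Pi e\|^2,\qquad
D=E+k_2\|\xi\|^2 .
\end{gather*}
Then $\dot x=-F$, $\dot\xi=-k_2\xi+F$, $\dot q_0=0$ and $\tp-Uq_0=x+\xi$. Since
$\|F\|^2\le(k_1\lambda_+/k_2)E$,
\[
\dot V=-D+2\xi^\top F\le-\big(1-\sqrt{k_1\lambda_+}/k_2\big)D\le0 .
\]
Lemma \ref{le:null} with $\chi=v$ now gives the claim on collisions.

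Let $V(t_0)\le V_0$, and let $K$ denote constants that may depend on $V_0$. We
have $\|\bar p_k\|\le\bar r+2\sqrt{2V_0}$, so \eqref{geo2} gives
$\|\Pi^*e\|^2\le KD$. On a window $I=[t,t+T]$ with $\mathcal D=\int_ID$, both
$\max_I\|x-x(t)\|$ and $\|\xi\|_I$ are at most $K\sqrt{\mathcal D}$. By
\eqref{bpe},
\[
\sqrt{\mu T\lambda_-}\,\|x(t)\|\le\|\Pi^*e\|_I+\|\bH(x-x(t)+\xi)\|_I
\le K\sqrt{\mathcal D}.
\]
Thus $TV(t+T)\le\int_IV\le K\mathcal D$. As $\mathcal D$ is at most a constant
multiple of $V(t)-V(t+T)$, the function $V$ contracts by a fixed factor on every
window.
\end{proof}

\section{Sharpness of the results}\label{s:sharp}

We first show that Theorem \ref{th:single} fails for the single-integrator law of
\citet{tchs21},
\begin{equation}\label{old1}
v_i=v_i^*-k_1\sum_{j\in\mathcal N_i}\pi_{g_{ij}}p_{ij}^* .
\end{equation}
Under this law, $\|\dot\tp\|$ is bounded independently of the state. Agents that
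start at mutual distances of order $R\gg\bar r$ keep an error of order $R$ for a
time of order $R$. This excludes an estimate as in Item 1. Item 2 fails as well.

\begin{proposition}\label{pr:example}
For every $k_1>0$ and $d\ge2$, there is a desired formation of two agents that
satisfies Assumption \ref{as} and for which \eqref{old1} produces a collision
from a nonempty open set of initial configurations.
\end{proposition}

\begin{proof}
Let $b$ be a unit vector and let $p_{12}^*(t)=\exp(-k_1t)b$ on $[0,1]$. Extend
$p_{12}^*$ to a smooth periodic curve that avoids the origin and does not lie on
a line through it. The average of $\pi_{g_{12}^*}$ over a period is positive
definite, so Assumption \ref{as} holds. Put $\rho=\|p_{12}\|$ and
$c=b^\top g_{12}$. From $\dot p_{12}=\dot p_{12}^*+2k_1\pi_{g_{12}}p_{12}^*$ we
obtain, for $t\in[0,1]$,
\[
\dot\rho=-k_1\exp(-k_1t)\,c,\qquad
\dot c=k_1\exp(-k_1t)(1-c^2)/\rho\ge0 .
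\]
Hence $\rho(t)\le\rho(0)-c(0)(1-\exp(-k_1t))$. The agents collide before time $1$
whenever $0<\rho(0)<c(0)(1-\exp(-k_1))$.
\end{proof}

Consider now an arbitrary, possibly centralized, closed loop of the form
\begin{equation}\label{general}
(\dot\tp,\dot\chi)=\Gamma(t,\chi,g),
\end{equation}
where $\Gamma$ is continuous, and locally Lipschitz in $(\chi,g)$. The vector
$\chi$ collects the controller states and, for double integrators, $\tv$. We
require that, for some $M>0$ and all $t$,
\begin{equation}\label{lip}
\|\Gamma(t,\chi,g)\|\le M(\|\chi\|+\|\tg\|)\qquad\text{whenever }
\|\chi\|+\|\tg\|\le1/M .
\end{equation}
Under Assumption \ref{as}, all the feedback laws above are of this type, with
$s-\mathbf 1_m$ in place of $s$. The second item below is a topological
obstruction of the kind studied by \citet{bb00}.

\begin{proposition}\label{pr:nec}
Let $p^*$ be $C^1$ with $\|\bar p_k^*(t)\|\ge r>0$ for all $k,t$, and consider
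\eqref{general}--\eqref{lip}.
\begin{enumerate}
\item Suppose there are $C,\lambda,\rho_0>0$ such that, for every $t_0$, each
solution with $\chi(t_0)=0$ and $\|\tp(t_0)\|\le\rho_0$ satisfies
$\|P\tp(t)\|\le C\|P\tp(t_0)\|\dec$ while it exists. Then the desired formation
is BPE.
\item Fix $t_0$ and $\chi(t_0)$. It is impossible that the solutions from all
configurations of pairwise distinct points are collision-free and satisfy
$P\tp(t)\to0$ uniformly on compact sets of such configurations.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Item 1.} Choose $T>0$ with $C\exp(-\lambda T)\le1/2$, and let
$I=[t_0,t_0+T]$. Take a unit vector $b=Pb\in\R^{dn}$ and start from
$\tp(t_0)=\rho b$, $\chi(t_0)=0$. Put $Z=(\tp-\rho b,\chi)$. While $\rho$ and
$\|Z\|$ are below a fixed threshold, we have $\|e_k\|\le r/2$. The last part of
Lemma \ref{le:geo} and \eqref{lip} then give
$\|\dot Z\|\le M'(\|Z\|+\rho\|\Pi^*\bH b\|)$, with $M'$ independent of $t_0$, $b$
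and $\rho$. By Gronwall's inequality, for such times in $I$,
\[
\|Z\|\le\rho M'\exp(M'T)\sqrt T\,\|\Pi^*\bH b\|_I .
\]
For small $\rho$ the threshold is not reached, so the solution exists and obeys
this bound on all of $I$. On the other hand,
$\|Z(t_0+T)\|\ge\rho-\|P\tp(t_0+T)\|\ge\rho/2$. It follows that
$\int_IL_B(p^*)\ge cP$ for some $c>0$ independent of $t_0$. Since $L\ge L_B(p^*)$,
the graph is connected. Since $P\ge L/\lambda_+$, inequality \eqref{bpe} holds.

\textit{Item 2.} Suppose otherwise, and pick an edge $\{i,j\}$. Let $p_i(t_0)=0$
and $p_j(t_0)=b$, with $b$ ranging over the unit sphere $\mathbb S^{d-1}$. Place
the other agents at fixed distinct points outside the closed unit ball. The maps
$b\mapsto g_{ij}(t)$ form a homotopy of maps of $\mathbb S^{d-1}$ to itself, which
starts at the identity. For large $t$ we have $\|p_{ij}-p_{ij}^*\|<r$ for every
$b$, so the map omits the point $-g_{ij}^*(t)$ and has degree zero. The identity
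has degree one, a contradiction.
\end{proof}

Thus, among desired formations whose edge lengths are bounded above and away
from zero, BPE is necessary and sufficient for UE stabilization modulo
translations by laws of the form \eqref{general}--\eqref{lip}. Moreover, in
Theorems \ref{th:single}--\ref{th:free} the exceptional set must contain states
with pairwise distinct positions.

\section{Conclusion}\label{s:conc}

A BPE formation on an undirected graph, with edge lengths bounded above and away
from zero, can be tracked up to translation from almost every initial state of
the agents and their controllers. The motion is collision-free, the exponential
rate does not depend on the initial state, and bearings suffice as measurements
for both single and double integrators. The results are proved for an idealized
model. The gains require knowledge of $T$, $\mu$ and $r$, and the bound
$\kappa^*$ also depends on $\bar r$ and the graph. The constants obtained through
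Lemma \ref{le:snap} deteriorate at least exponentially with the number of edges.
Large errors call for large inputs, as they must under a global exponential
estimate, and a collision-free solution need not keep a prescribed safety
distance. Robustness to measurement noise, including a mismatch between the two
copies of an edge gain, is not addressed here.

\begin{thebibliography}{99}\small

\bibitem[Aizenman(1978)]{aiz78}
Aizenman, M. (1978). A sufficient condition for the avoidance of sets by measure
preserving flows in $\R^n$. \textit{Duke Math. J.} 45.

\bibitem[Berghuis and Nijmeijer(1993)]{bn93}
Berghuis, H. and Nijmeijer, H. (1993). Global regulation of robots using only
position measurements. \textit{Systems \& Control Letters} 21.

\bibitem[Bhat and Bernstein(2000)]{bb00}
Bhat, S. P. and Bernstein, D. S. (2000). A topological obstruction to continuous
global stabilization of rotational motion and the unwinding phenomenon.
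\textit{Systems \& Control Letters} 39.

\bibitem[Bouazza et~al.(2026)]{btbh26}
Bouazza, T., Tang, Z., Berkane, S. and Hamel, T. (2026). Leader-follower
formation control with prescribed convergence rates under bearing persistence of
excitation. arXiv:2609.19106.

\bibitem[Ilchmann et~al.(2002)]{irs02}
Ilchmann, A., Ryan, E. P. and Sangwin, C. J. (2002). Tracking with prescribed
transient behaviour. \textit{ESAIM Control Optim. Calc. Var.} 7.

\bibitem[Lor\'ia and Panteley(2002)]{lp02}
Lor\'ia, A. and Panteley, E. (2002). Uniform exponential stability of linear
time-varying systems: revisited. \textit{Systems \& Control Letters} 47.

\bibitem[Saari(1971)]{saari71}
Saari, D. G. (1971). Improbability of collisions in Newtonian gravitational
systems. \textit{Trans. Amer. Math. Soc.} 162, 267--271. Erratum: 168 (1972), 521.

\bibitem[Song et~al.(2026)]{slf26}
Song, Z., Liu, L. and Feng, G. (2026). Singular configuration analysis and
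rigidity margin acquisition for bearing-only formation tracking.
arXiv:2612.07041.

\bibitem[Tang et~al.(2021)]{tchs21}
Tang, Z., Cunha, R., Hamel, T. and Silvestre, C. (2021). Relaxed bearing rigidity
and bearing formation control under persistence of excitation. arXiv:2103.06024.

\bibitem[Tang et~al.(2024)]{tfjmh24}
Tang, Z., Fidan, B., Johansson, K. H., M{\aa}rtensson, J. and Hamel, T. (2024).
Observer-based control of second-order multi-vehicle systems in
bearing-persistently exciting formations. \textit{IEEE Conference on Decision and
Control}.

\bibitem[Tang and Lor\'ia(2023)]{tl23}
Tang, Z. and Lor\'ia, A. (2023). Localization and tracking control of autonomous
vehicles in time-varying bearing formation. \textit{IEEE Control Systems Letters}
7.

\bibitem[Trinh et~al.(2026)]{tntp26}
Trinh, M. H., Nguyen, C. V., Tran, Q. V. and Pham, T. V. (2026). Adaptive
stabilization of a leaderless bearing-constrained formation with disturbances.
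arXiv:2609.06355.

\bibitem[Zhao et~al.(2026)]{zwg26}
Zhao, J., Wu, Y. and Garcia de Marina, H. (2026). Almost-global planar formation
control on any connected graph without a common orientation. arXiv:2611.27595.

\bibitem[Zhao et~al.(2019)]{zld19}
Zhao, S., Li, Z. and Ding, Z. (2019). Bearing-only formation tracking control of
multiagent systems. \textit{IEEE Trans. Automat. Control} 64.

\bibitem[Zhao and Zelazo(2016)]{zz16}
Zhao, S. and Zelazo, D. (2016). Bearing rigidity and almost global bearing-only
formation stabilization. \textit{IEEE Trans. Automat. Control} 61, 1255--1268.

\end{thebibliography}

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{le:snap}
For every $x^0\in\R^{dn}$ and $\ell_0>0$, there are
$\ell\in[(10n^2)^{-m}\ell_0,\ell_0]$ and $\hat x\in\R^{dn}$ with
$\|\hat x-x^0\|\le\ell/2$, such that
\[
\|x-\hat x\|\le\ell\quad\Longrightarrow\quad
\|(\bH\hat x)_k\|\le2\|(\bH x)_k\|\ \text{ for every edge }k .
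\]
\end{lemma}

\begin{proof}
Put $\ell_j=(10n^2)^{-j}\ell_0$ for $j=0,\dots,m$. The $m+1$ intervals
$(\ell_j/(2n^2),5\ell_j]$ are disjoint, so one of them contains none of the $m$
numbers $\|(\bH x^0)_k\|$. Let $\ell$ be the corresponding $\ell_j$. Call an edge
\textit{short} if $\|(\bH x^0)_k\|\le\ell/(2n^2)$. Every other edge has
$\|(\bH x^0)_k\|>5\ell$.

In each connected component of the graph on $\mathcal V$ formed by the short
edges, choose a vertex $i_0$ and put $\hat x_i=x_{i_0}^0$ for all $i$ in the
component. Then $\|\hat x_i-x_i^0\|\le\ell/(2n)$, so $\|\hat x-x^0\|\le\ell/2$.
If $(\bH\hat x)_k=0$, the required inequality is trivial. Otherwise $k$ is not
short, and $\|(\bH\hat x)_k\|\ge5\ell-\ell/n\ge4\ell$. For $\|x-\hat x\|\le\ell$
this gives $\|(\bH x)_k\|\ge\|(\bH\hat x)_k\|-2\ell\ge\frac12\|(\bH\hat x)_k\|$.
\end{proof}

The last lemma adapts the volume argument of \citet{saari71} and \citet{aiz78}.
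It applies because the bearings do not enter the equation for $\dot p$, so their
singular derivatives do not appear in the divergence. The law \eqref{old1} lacks
this property.

\begin{lemma}\label{le:null}
Let $d\ge2$, let $\mathcal X\subset\R^q$ be closed, and let $O\supset\mathcal X$
be open. Consider
\[
\dot p=G_1(t,\chi),\qquad \dot\chi=G_2(t,\chi,g),
\]
where $g$ is the vector of bearings of $p$. Assume that $G_1$, $G_2$ and their
first derivatives in $(\chi,g)$ are continuous for $t\ge t_0$, $\chi\in O$ and
$g\in\R^{dm}$. Assume also that solutions starting at $t_0$ in
$\R^{dn}\times\mathcal X$ remain there, and that those starting in a bounded
subset are uniformly bounded on bounded time intervals, for as long as they
exist. Then the solution from almost every initial state in
$\R^{dn}\times\mathcal X$ is collision-free.
\end{lemma}

\begin{proof}
Let $\sigma(p)=\min_{i\ne j}\|p_i-p_j\|$. Fix $t_1>t_0$, $\rho_0>0$ and a compact
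set $B\subset\R^{dn}\times\mathcal X$ on which $\sigma\ge\rho_0$. Up to time
$t_1$, the solutions from $B$ stay in a compact set
$K\subset\R^{dn}\times\mathcal X$. The divergence of the vector field is
$\tr(\partial G_2/\partial\chi)$, and $g$ ranges over a compact set. Hence
$\|\dot p\|$ and the absolute value of the divergence are at most some $M>0$
along these solutions.

Let $B_0$ be the set of points of $B$ whose solution has $\inf\sigma(p(t))=0$ on
the part of $[t_0,t_1]$ where it exists. By continuous dependence on initial
conditions, $B_0$ is a Borel set. A solution from $B\setminus B_0$ exists on
$[t_0,t_1]$ and has no collision there.

For $0<\rho<\rho_0/2$, put $K_\rho=\{(p,\chi)\in K:\sigma(p)\le2\rho\}$. Then
$\vol K_\rho\le c\rho^d$, with $c$ independent of $\rho$. The function
$\sigma(p(t))$ is $2M$-Lipschitz. So each solution from $B_0$ spends a time of at
least $\rho/(2M)$ in $K_\rho$, while $\sigma$ passes from $2\rho$ to $\rho$. For
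each $t\le t_1$, the flow map from $t_0$ to $t$ is a $C^1$ diffeomorphism from
its open domain onto its image. By Liouville's formula, its Jacobian is at least
$\exp(-M(t_1-t_0))$ at the points of $B$ in that domain. Thus the points of $B$
whose solution lies in $K_\rho$ at time $t$ have total volume at most
$\exp(M(t_1-t_0))c\rho^d$. Integration over $t$ gives
\[
\frac{\rho}{2M}\vol B_0\le(t_1-t_0)\exp(M(t_1-t_0))\,c\rho^d .
\]
Since $d\ge2$, letting $\rho\to0$ shows that $\vol B_0=0$. The set $\{\sigma=0\}$
is null, and countably many sets $B$ cover the rest of
$\R^{dn}\times\mathcal X$. Taking $t_1=t_0+1,t_0+2,\dots$ completes the proof.
\end{proof}

\end{document}
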